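# On the Limits of Subnetwork Inference in the Edge-Degeneracy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge-degeneracy model of Kim, Wilburne, Petrović and Rinaldo is not consistent under sampling. We study how much any method can learn about it when $h$ of its $n$ nodes are hidden. We work in the dense scaling, on an explicit open set of parameters containing the quadrant $\theta_1\ge-2$, $\theta_2>0$. There, both parameters can be estimated consistently if $h\ll\sqrt n$, and neither can if $h\gg\sqrt n$. The obstruction is arithmetic: beyond the threshold, the subnetwork determines $1/(e^{\theta_2/2}-1)$ only modulo $1$, with optimal error of order $h/n$.

## 1 Introduction

Network data are rarely complete. Often some actors cannot be observed, and inference must rest on the subgraph induced by the others. For exponential random graph models, or ERGMs, Shalizi and Rinaldo [16] showed that this subgraph typically does not follow the model that generated the whole network. One can still use the correct marginal likelihood, as developed in [3] and emphasized in [15]. Whether that helps depends on how much information the subgraph retains.

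Kim, Wilburne, Petrović and Rinaldo [5] introduced the ERGM whose sufficient statistics are the edge count and the graph degeneracy. They described its polytope and its extremal behavior, and argued that the maximum likelihood estimate (MLE) exists for most large graphs. They also showed that the model is not consistent under sampling, warned against fitting it to subnetworks, and left its asymptotics at fixed parameters open. Rauh [12] later extended their extremal results to graphons, and Karwa, Petrović and Bajić [4] used degeneracy to restrict the support of other ERGMs. These works do not bound the accuracy of estimation.

In this article we turn the warning in [5] into lower bounds that hold for every estimator. The results apply in the dense scaling and on an explicit region $\Theta$ of parameters with $\theta_2>0$. They are best expressed through $\mu=1/(e^{\theta_2/2}-1)$. Suppose that $h$ of the $n$ nodes, chosen independently of the graph, are hidden.

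- Fitting the model directly to the subnetwork is inconsistent already for $h=1$.
- If $h\ll\sqrt n$, another estimator recovers $\mu$ with error of order $n^{-1/2}$. This rate cannot be improved even with complete data.
- If $h\gg\sqrt n$, two parameters with the same $\theta_1+\theta_2$ become indistinguishable whenever their values of $\mu$ differ by an integer.
- For every $h$, the optimal error for $\mu$ modulo $1$ is of order $n^{-1/2}+h/n$.

The main theorem gives the exact asymptotic total variation distance between the two subnetwork distributions, for equal values of $\theta_1+\theta_2$ and $\sqrt n\ll h\ll n$.

The closest statistical precedent concerns complete data. Chatterjee and Diaconis [2] showed that many ERGMs share their graph limit with an Erdős–Rényi graph. For the two-star model, Mukherjee and Xu [10] nevertheless recovered both parameters from the edge count and the variance of the degrees. We borrow the latter statistic for our upper bound. Our combinatorial input is the enumeration formula of McKay and Wormald [9]; dense graphs with a one-sided bound on their degrees were studied in [13, 8]. We also use the method of comparing counts for neighboring degree sequences, as in [6, 7], and an exchangeable-pair argument in the spirit of Röllin [14]. A related local limit theorem, for induced subgraphs of Erdős–Rényi graphs, appears in [1].

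Section 2 fixes the setting. Section 3 identifies the distribution of the whole network and Section 4 that of a subnetwork. Section 5 proves the bounds, and Section 6 discusses their scope.

## 2 The edge-degeneracy (ED) model with hidden nodes

For a simple graph $G$ on $V=\{1,\dots,n\}$, let $E(G)$ be its number of edges and $\delta(G)$ its minimum degree. The degeneracy $\operatorname{degen}(G)$ is the maximum of $\delta(G[U])$ over nonempty $U\subseteq V$. With $t(G)=\big(E(G)/\binom n2,\ \operatorname{degen}(G)/(n-1)\big)$, the ED model is
$$P_{n,\theta}(G)\propto\exp\Big\{\tbinom n2\langle\theta,t(G)\rangle\Big\}=\exp\Big\{\theta_1E(G)+\tfrac n2\theta_2\operatorname{degen}(G)\Big\}.$$
The coefficient $\binom n2$ is specified in the text of [5], although it is missing from the displayed definition there. Without it, every fixed $\theta$ gives an asymptotically uniform graph.

For $\theta_2>0$ put
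$$q=\frac{e^{\theta_1+\theta_2}}{1+e^{\theta_1+\theta_2}},\qquad \nu=q(1-q),\qquad \rho=e^{-\theta_2/2},\qquad \mu=\frac{\rho}{1-\rho}.$$
We use $(q,\mu)$ as coordinates for $\theta$. If $\mathbb P_q$ denotes the Erdős–Rényi distribution, then
$$P_{n,\theta}(G)=\mathbb P_q(G)\,\rho^{\,2E(G)-n\operatorname{degen}(G)}/Z_n(\theta)\tag{2.1}$$
for a normalizing constant $Z_n(\theta)$.

A set $H\subset V$ of $h$ nodes is hidden. We write $K=V\setminus H$ and $k=n-h$. The statistician knows $n$ and observes $F=G[K]$, whose distribution we denote by $P^h_{n,\theta}$.

**Definition 2.1.** Let $\Lambda(u)=\log\frac{1+e^{\theta_1+u}}{1+e^{\theta_1}}$. The region $\Theta$ consists of all $\theta$ with $\theta_2>0$ and
$$\sup_{0<s<1}\frac{s^2\Lambda(\theta_2/s)-\Lambda(\theta_2)}{1-s}<0.\tag{2.2}$$

Informally, (2.2) says that it does not pay to confine the top core to a fraction $s$ of the nodes.

**Lemma 2.2.** *The set $\Theta$ is open, and (2.2) holds uniformly on its compact subsets. It contains every $\theta$ with $\theta_1\ge-2$ and $\theta_2>0$, and every $\theta$ with $0<\theta_2<4q$. It is preserved by increasing $\mu$ at fixed $q$.*

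*Proof.* The ratio in (2.2) extends to a jointly continuous function of $\theta$ and $s\in[0,1]$. Its endpoint values are $-\Lambda(\theta_2)$ and $\theta_2\Lambda'(\theta_2)-2\Lambda(\theta_2)$. This gives the first assertion.

The function $2\Lambda(u)-u\Lambda'(u)$ vanishes at $0$ and has derivative $\Lambda'(u)\big(1-u/(1+e^{\theta_1+u})\big)$. If $\theta_1\ge-2$, this derivative is positive except at one point at most. Hence $2\Lambda(u)>u\Lambda'(u)$ for $u>0$. So $s^2\Lambda(\theta_2/s)$ has positive derivative in $s$, and (2.2) follows.

With $\Lambda_q(x)=\log(1-q+qe^x)$, the numerator in (2.2) equals
$$s^2\Lambda_q\big(\theta_2(1-s)/s\big)+(1-s^2)\Lambda_q(-\theta_2).$$
Hoeffding's bound $\Lambda_q(x)\le qx+x^2/8$ shows that this is at most $(1-s)\theta_2(\theta_2/4-q)$. At fixed $q$ it is also convex in $\theta_2$ and vanishes at $\theta_2=0$, which proves the last assertion. ∎

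Throughout, $L=\log^2n$, and $a_n\ll b_n$ means $a_n/b_n\to0$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a vector $D$, we write $\Sigma D$ for its sum and $\operatorname{var}D$ for its empirical variance. Unit vectors are denoted $\mathbf e_u$.

Besides Hoeffding's inequality, with and without replacement, we use two published results.

**Enumeration** [9]. Let $D\in\mathbb Z^n$ have even sum and mean $a=\lambda(n-1)$. Suppose that $\lambda$ stays in a compact subset of $(0,1)$, that $\max_v|D_v-a|=O(\sqrt n\log n)$, and that $\operatorname{var}D=o(n)$. Then the number of graphs with degree sequence $D$ is, uniformly,
$$g(D)=\big(\sqrt2e^{1/4}+o(1)\big)\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom n2}\prod_v\binom{n-1}{D_v}.\tag{2.3}$$

**Local limit theorem** (see [11]). A hypergeometric variable is distributed as a sum of independent Bernoulli variables. Any such sum $S$, with standard deviation $s\to\infty$, satisfies
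$$\sup_{t\in\mathbb Z}\big|s\,\mathbb P(S=t)-\varphi\big((t-\mathbb ES)/s\big)\big|\to0.\tag{2.4}$$

## 3 Structure of ED random graphs

This section shows that on $\Theta$ the model produces almost regular graphs, in which the degrees exceed the degeneracy by essentially independent geometric variables.

We will twice use the following device. Fix nodes $i,j$ of a graph, and consider the $s$ other nodes that are adjacent to exactly one of them. The *$ij$-class* of the graph consists of the $2^s$ graphs obtained by reattaching each of these nodes to either $i$ or $j$. Within a class, the number of graphs with $\deg i-\deg j=x$ is $\binom{s}{(s+x)/2}$.

Let $I(\lambda,q)$ be the relative entropy of Bernoulli$(\lambda)$ with respect to Bernoulli$(q)$.

**Lemma 3.1.** *Let $q$ range over a compact subset of $(0,1)$. Let $D\in\mathbb Z^n$ have even sum and mean $a=\lambda(n-1)$, and put $z=a-(n-1)q$. If $\lambda$ is bounded away from $0$ and $1$ and $\max_v|D_v-a|=O(L)$, then*
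$$\mathbb P_q(\deg=D)=\frac{\kappa(\lambda)+o(1)}{(2\pi n\lambda(1-\lambda))^{n/2}}\exp\Big\{-\tbinom n2I(\lambda,q)-\frac{\operatorname{var}D}{2\lambda(1-\lambda)}\Big\},\tag{3.1}$$
*where $\kappa$ is positive and continuous. For every $D$,*
$$\mathbb P_q(\deg=D)\le C(2\pi n\nu)^{-n/2}e^{-z^2/2}.\tag{3.2}$$

*Proof.* By (2.3), the probability in (3.1) equals
$$\big(\sqrt2e^{1/4}+o(1)\big)e^{-\binom n2I(\lambda,q)}\prod_v\mathbb P\big(\mathrm{Bin}(n-1,\lambda)=D_v\big).$$
With $y=D_v-a$, Stirling's formula gives the logarithm of the $v$th factor as
$$-\tfrac12\log\big(2\pi(n-1)\lambda(1-\lambda)\big)-\frac{y^2+(1-2\lambda)y}{2(n-1)\lambda(1-\lambda)}+\frac{c(\lambda)}n+O(L^3/n^2),$$
with $c$ continuous. The terms linear in $y$ sum to zero, which proves (3.1).

If $D_i\ge D_j+2$, counting within $ij$-classes gives $g(D)\le g(D-\mathbf e_i+\mathbf e_j)$. So it suffices to prove (3.2) when the entries of $D$ differ by at most one. Pinsker's inequality gives $\binom n2I(\lambda,q)\ge z^2$. If $|\lambda-q|\le\nu/2$, then $\frac n2|\log(\lambda(1-\lambda)/\nu)|=O(|z|)$, and (3.1) implies (3.2). Otherwise $z^2=\Omega(n^2)$, and the Chernoff bound $e^{-z^2}$ for the edge count suffices. ∎

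Let $f(x)=(1-\rho)\rho^x$ for $x=0,1,\dots$. This distribution has mean $\mu$ and variance $\mu(1+\mu)$. Define a random graph, with distribution $Q_{n,\theta}$, in three steps.

1. Choose $d\in\mathbb Z$ with probability proportional to $\exp\{-(d+\mu+1-(n+1)q)^2/(4\nu)\}$.
2. Choose $X_1,\dots,X_n$ independently from $f$, conditioned on $nd+\Sigma X$ being even.
3. Choose $G$ uniformly among the graphs with degrees $D_v=d+X_v$.

With probability $o(1)$ no such graph exists, and we then take $G$ empty. Note that a sum of $m$ independent samples from $f$ is even with probability $\frac12+o(1)$ as $m\to\infty$.

**Theorem 3.2.** *Uniformly on compact subsets of $\Theta$, we have $d_{TV}(P_{n,\theta},Q_{n,\theta})\to0$ and*
$$\log Z_n(\theta)=-\tfrac n2\log(2\pi n\nu)-n\log(1-\rho)+O(1).\tag{3.3}$$
*Under $Q_{n,\theta}$, $\operatorname{degen}(G)=\delta(G)=d$ with probability tending to one.*

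*Proof.* We first treat the model obtained from (2.1) by replacing $\operatorname{degen}$ with $\delta$. Call its normalizing constant $Z_n^*(q,\rho)$. Here $(q,\rho)$ may range over any compact subset of $(0,1)^2$.

Give each pair $(d,x)\in\mathbb Z\times\mathbb Z_{\ge0}^n$ the weight
$$\mathbb P_q(\deg=d\mathbf 1+x)\prod_vf(x_v),$$
and share it equally among the graphs with these degrees. A graph $G$ receives
$$\mathbb P_q(G)(1-\rho)^n\sum_{d\le\delta(G)}\rho^{2E(G)-nd}=\frac{(1-\rho)^n}{1-\rho^n}\,\mathbb P_q(G)\,\rho^{2E(G)-n\delta(G)}.$$
Thus the normalized weights generate the minimum-degree model exactly.

Call $x$ typical if $\max_v x_v\le L$ and its mean and variance are within $n^{-1/3}$ of those of $f$. An i.i.d. sample from $f$ is typical with probability $1-o(1)$. By (3.2), summed over $d$, the atypical $x$ have total weight $o(1)(2\pi n\nu)^{-n/2}$. Likewise the pairs with $|z|>R$ have total weight at most $\epsilon_R(2\pi n\nu)^{-n/2}$, where $\epsilon_R\to0$ as $R\to\infty$.

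For typical $x$, even degree sum and $|z|\le R$, expanding (3.1) around $\lambda=q$ gives
$$\mathbb P_q(\deg=d\mathbf 1+x)=\big(C(q,\rho)+o(1)\big)(2\pi n\nu)^{-n/2}e^{-(z+1-2q)^2/(4\nu)},$$
with $C(q,\rho)$ positive and continuous. Here $z+1-2q=d+\mu+1-(n+1)q+o(1)$. Letting $n$ and then $R$ grow, we see that the minimum-degree model is within $o(1)$ of $Q_{n,\theta}$, and that $Z_n^*$ satisfies (3.3).

It remains to compare $\delta$ with $\operatorname{degen}$. Let $p=e^{\theta_1}/(1+e^{\theta_1})$ and $\tau=n\theta_2/2$. Let $A_m=\mathbb E_pe^{\tau\delta}$, computed on $m$ nodes. If $\operatorname{degen}(G)>\delta(G)$, the degeneracy is the minimum degree of a proper induced subgraph. Therefore
$$\mathbb E_p\big[e^{\tau\operatorname{degen}};\ \operatorname{degen}>\delta\big]\le\sum_{1\le m<n}\binom nmA_m.\tag{3.4}$$

Put $u=\theta_2n/m$ and $r=n-m$. Tilting by $e^{uE}$ gives
$$A_m=e^{\binom m2\Lambda(u)}Z_m^*(q_m,\rho_m),\qquad q_m=\frac{e^{\theta_1+u}}{1+e^{\theta_1+u}},\quad\rho_m=e^{-u/2}.$$
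By (2.2) and $\binom m2\le(m/n)^2\binom n2$, there is $c>0$ with $\binom m2\Lambda(u)\le\binom n2\Lambda(\theta_2)-crn$.

We also have $Z_m^*(q_m,\rho_m)\le n^{Cr}Z_n^*(q,\rho)$. For $r\le n/2$ this follows from (3.3) for $Z^*$, since $q_m-q$ and $\rho_m-\rho$ are $O(r/n)$. For $r>n/2$ it follows from $Z_m^*\le1$.

Hence (3.4) is at most $A_n\sum_{r\ge1}(n^{C+1}e^{-cn})^r=A_ne^{-\Omega(n)}$. So $\operatorname{degen}=\delta$ with probability $1-e^{-\Omega(n)}$ in both models, and their weights agree on this event. All the claims follow. ∎

## 4 Asymptotics of subnetworks with prescribed degrees

By Theorem 3.2, we may condition on the degree sequence. Fix $q\in(0,1)$ and a constant $R$. Call a sequence $D$ with even sum *flat* if
$$\max_v|D_v-qn|\le2L\qquad\text{and}\qquad\sum_v(D_v-qn)^2\le Rn.$$
Under $Q_{n,\theta}$, the degree sequence is flat with probability $1-O(1/R)-o(1)$.

In this section $G$ is uniform among the graphs with a flat degree sequence $D$, and all estimates are uniform in $D$. Let $\Xi=(\xi_{uv})$ have zero diagonal and entries $\xi_{uv}=1\{uv\in G\}-q$. Put $\beta=\sqrt n\log n$.

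**Lemma 4.1.**

1. *Let $U$ be a set of boundedly many nodes. Given $G[U]$, their neighborhoods in $V\setminus U$ have joint density $O(1)$ with respect to independent uniform subsets of the required sizes.*
2. *The operator norm satisfies $\|\Xi\|\le\beta$ with probability $1-O(e^{-n})$.*

*Proof.* The probability of a choice of neighborhoods is proportional to $g(D')$, where $D'$ is the residual degree sequence on $V\setminus U$. All these sequences have the same sum, spread $O(L)$ and bounded variance. By (3.1), their counts agree up to a constant factor.

For the second claim, apply Hoeffding's inequality to the quadratic form of $\Xi$ on a $\frac14$-net of the unit sphere. This gives $\mathbb P_q(\|\Xi\|>\beta)\le2\cdot9^ne^{-\beta^2/4}$. Now divide by $\mathbb P_q(\deg=D)=e^{-O(n\log n)}$. ∎

For the rest of the section, assume also that
$$\sqrt n\le h\ll n\qquad\text{and}\qquad\Big|\sum_{j\in H}(D_j-qn)\Big|\le Rh.\tag{4.1}$$

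### 4.1 The number of edges among the hidden nodes

Let $M=E(G[H])$, $m_0=q\binom h2$ and $\sigma^2=\nu\binom h2$.

**Proposition 4.2.** $\displaystyle\sum_{m\in\mathbb Z}\Big|\mathbb P(M=m)-\frac1\sigma\varphi\Big(\frac{m-m_0}\sigma\Big)\Big|\to0.$

*Proof.* Consider tuples $(i,j,u,v)$ with $i\ne j$ in $H$ and $u\ne v$ in $K$. Let $\phi^+$ count those with $iu,jv\in G$ and $ij,uv\notin G$. Let $\phi^-$ count those with the opposite pattern. Divide both counts by $\nu^2h(h-1)k(k-1)$, so that they are bounded. Exchanging the two patterns preserves the degrees and changes $M$ by one. Hence
$$\psi(m):=\mathbb E[\phi^+;M=m]=\mathbb E[\phi^-;M=m+1].\tag{4.2}$$

Put $\Delta=M-m_0$, $\alpha=\Xi1_H$ and $\alpha'=\Xi1_K$. The degree constraints give
$$\sum_{i,j}\xi_{ij}=2\Delta,\qquad\sum_{i,u}\xi_{iu}=-2\Delta+O(h),\qquad\sum_{u,v}\xi_{uv}=2\Delta+O(n).$$
Since $\alpha_w+\alpha'_w=O(L)$, Lemma 4.1(1) shows that every $\alpha_w$ and $\alpha'_w$ has fourth moment $O(h^2)$. Therefore
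$$\Gamma=n\sum_{i\in H}(\alpha_i^2+\alpha_i'^2)+h\sum_{u\in K}(\alpha_u^2+\alpha_u'^2)$$
has $L^2$ norm $O(h^2n)$. We may ignore the event $\|\Xi\|>\beta$, since all our quantities are polynomially bounded. Off that event, $\alpha$ and $\alpha'$ have Euclidean norm $O(\beta\sqrt h)$.

Expand the two counts as polynomials in $\xi_{ij},\xi_{iu},\xi_{jv},\xi_{uv}$. Summed over the tuples, the nonconstant monomials behave as follows.

- *One factor.* The monomial $\xi_{ij}$ gives $2k(k-1)\Delta$. The others give $O(hn|\Delta|+h^2n)$.
- *Two factors sharing a node.* These give $(k-1)\sum_i\alpha_i\alpha_i'$ or $(h-1)\sum_u\alpha_u\alpha_u'$. Both are $O(\Gamma)$.
- *Two disjoint factors.* These give $2\Delta(2\Delta+O(n))$ or $(\sum\xi_{iu})^2-\sum_i\alpha_i'^2-\sum_u\alpha_u^2+\sum\xi_{iu}^2$. Since $|\Delta|\le h^2$, both are $O(hn|\Delta|+h^2n+\Gamma)$.
- *Three factors.* These give $\sum\alpha_i\xi_{iu}\alpha'_u$, or $\sum\alpha_i'\xi_{ij}\alpha_j'$ minus the terms with $u=v$, or $\sum\alpha_u\xi_{uv}\alpha_v$ minus the terms with $i=j$. The bilinear forms are $O(h\beta^3)$. The two corrections are $O(h^2n)$ and $O(hn\beta)$.
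- *Four factors.* This gives the trace of an $h\times h$ product of four blocks of $\Xi$, which is $O(h\beta^4)$. It cancels in $\phi^+-\phi^-$.

In the difference of the two counts the constant terms cancel too, and $\xi_{ij}$ has coefficient $-\nu$. Consequently
$$\phi^+-\phi^-=-\Delta/\sigma^2+\mathcal E,\qquad\|\mathcal E\|_{L^2}=o\big((h+\|\Delta\|_{L^2})/h^2\big).$$
By (4.2), $\mathbb E[\Delta(\phi^--\phi^+)]=\mathbb E\phi^+=O(1)$. It follows that $\|\Delta\|_{L^2}=O(h)$. The list above then also gives $\mathbb E|\phi^+-1|\to0$.

We conclude that $\sum_m|\psi(m)-\mathbb P(M=m)|\to0$ and
$$\psi(m)-\psi(m-1)=-\frac{m-m_0}{\sigma^2}\,\mathbb P(M=m)+\epsilon_m,\qquad\sum_m|\epsilon_m|=o(1/\sigma).$$
The functions $x\mapsto\sigma\psi(\lfloor m_0+\sigma x\rfloor)$ therefore have uniformly bounded total variation and second moment, and their integrals tend to one. By Helly's selection theorem they are relatively compact in $L^1(\mathbb R)$. Every limit $\gamma$ is a probability density satisfying $\gamma'=-x\gamma$ weakly, so $\gamma=\varphi$. ∎

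### 4.2 The number of ways to attach the hidden nodes

Let $\mathcal Y$ be the set of $y\in\mathbb Z^K$ with $|y_v-qh|\le\sqrt h\log n$ for all $v$. Count the graphs on $V$ with no edge inside $K$, with degree $y_v$ at each $v\in K$ and degree $D_j$ at each $j\in H$. Let $T(y)$ be this count divided by $\prod_v\binom h{y_v}$. Put $N_t(y)=\#\{v:y_v\le t\}$.

We do not need the value of $T$, only the fact that it varies slowly.

**Lemma 4.3.** *If $y,y'\in\mathcal Y$ have the same sum, then*
$$T(y)\le T(y')\exp\Big\{\frac{C\log^3n}{n\sqrt h}\sum_{t\in\mathbb Z}|N_t(y)-N_t(y')|\Big\}.$$

*Proof.* The function $T$ is symmetric, and the displayed sum is the $\ell^1$ distance between the increasing rearrangements of $y$ and $y'$. Moving one unit at a time, it suffices to prove
$$T(y+\mathbf e_u)\le\Big(1+O\Big(\frac{\log^3n}{n\sqrt h}\Big)\Big)T(y+\mathbf e_v)\tag{4.3}$$
whenever both arguments lie in $\mathcal Y$.

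Let $K'=K\setminus\{u,v\}$. For $c\in\mathbb Z^H$, let $T'(c)$ count the graphs on $K'\cup H$ with no edge inside $K'$, with degrees $y_w$ on $K'$ and $c_j$ on $H$. We claim that if all entries of $c$ are $qn+O(L)$, then
$$T'(c)\le(1+O(L/n))\,T'(c-\mathbf e_i+\mathbf e_j)\qquad(i,j\in H).\tag{4.4}$$

In a graph counted by $T'(c)$, let $s$ be the number of other nodes adjacent to exactly one of $i,j$. Suppose that $s\le\epsilon n$, where $\epsilon=\nu/8$. Let $S_1$ and $S_0$ be the sets of nodes in $K'$ adjacent to both and to neither of $i,j$. Then
$$|S_1|\ge(q-\epsilon-o(1))n,\qquad|S_0|\ge(1-q-\epsilon-o(1))n.$$
If $l\in H$ has $t_l$ neighbors in $S_0$, it has at least $|S_1|-(c_l-t_l)\ge t_l-2\epsilon n$ non-neighbors in $S_1$. The average of $t_l$ over $H$ is $(q+o(1))|S_0|\ge\nu n/2$. By convexity, there are at least $h\nu^2n^2/8$ triples $(w,w',l)\in S_1\times S_0\times H$ in which $lw'$ is an edge and $lw$ is not.

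For each such triple, replacing $iw,lw'$ by $iw',lw$ preserves the degrees and increases $s$ by two. Each resulting graph arises in at most $h(s+2)^2/4$ ways. So the number of graphs with value $s\le\epsilon n$ is at most half the number with value $s+2$. It follows that all but a fraction $e^{-\Omega(n)}$ of the graphs have $s\ge\epsilon n/2$. In an $ij$-class with such an $s$, the two sides of (4.4) are counted by adjacent binomial coefficients within $O(L)$ of the center. Their ratio is $1+O(L/n)$, which proves (4.4).

Up to a common factor, both values of $T$ in (4.3) have the form $\mathbb E\,T'(D_H-1_A-1_B)$. Here $A,B\subseteq H$ are independent uniform subsets, of sizes $(y_u+1,y_v)$ or $(y_u,y_v+1)$. In either case, given $|A\cap B|=t$, the vector $1_A+1_B$ is uniform among the vectors in $\{0,1,2\}^H$ with sum $y_u+y_v+1$ and exactly $t$ twos. Let $\Psi(t)$ be the corresponding conditional expectation. Changing a random ordered pair of ones to $(2,0)$ couples level $t$ with level $t+1$. By (4.4), $\Psi(t+1)=(1+O(L/n))\Psi(t)$ whenever both levels exist.

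Now start with sets of sizes $(y_u,y_v)$ and overlap $t$, and add a random new element to one of them. According to which set grows, the overlap increases with probability
$$\frac{y_v-t}{h-y_u}\qquad\text{or}\qquad\frac{y_u-t}{h-y_v}.$$
These differ by $O(|y_u-y_v|/h)=O(\log n/\sqrt h)$, and they coincide if only one of the levels $t,t+1$ exists. Combining this with the estimate for $\Psi$ proves (4.3). ∎

### 4.3 The observed degrees

Define
$$w_j(b)=\frac{\binom{k-1}b\binom h{j-b}}{\binom{n-1}j},\qquad\chi_c(t)=\frac{\sqrt{2\pi nh\nu}}\sigma\,\varphi\Big(\frac{t/2-c}\sigma\Big)1\{t\text{ even}\}.$$
For $b\in\mathbb Z^K$, put $w_D(b)=\prod_{v\in K}w_{D_v}(b_v)$. Finally, let
$$c(D)=m_0+\tfrac12(\Sigma D_K-\Sigma D_H),$$
so that $E(F)-c(D)=M-m_0$.

**Proposition 4.4.** $\displaystyle\sum_{b\in\mathbb Z^K}\big|\mathbb P(\deg_F=b)-w_D(b)\,\chi_{c(D)}(\Sigma b)\big|\to0.$

*Proof.* Under $w_D$, the sum $\Sigma b$ has variance $(1+o(1))nh\nu$ and mean $\frac{k-1}{n-1}\Sigma D_K=2c(D)+O(h)$. By (2.4),
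$$w_D(\Sigma b=t)\le(1+o(1))(2\pi nh\nu)^{-1/2}\quad\text{for all }t.\tag{4.5}$$
Asymptotic equality holds when $t=2c(D)+O(h)$, because $h\ll\sqrt{nh}$.

Write $y=D_K-b$. Let $\mathcal Y'$ consist of the $y\in\mathcal Y$ with $\sum_v(y_v-qh)^2\le n\sqrt{nh}$. By Lemma 4.1(1) and the inequalities of Hoeffding and Markov, $D_K-\deg_F\in\mathcal Y'$ with probability $1-o(1)$. In view of (4.5) and Proposition 4.2, it suffices to prove the following for even $t=2c(D)+O(h)$: conditioned on $\Sigma b=t$ and $y\in\mathcal Y'$, the distribution of $\deg_F$ is within $o(1)$ of $w_D(\,\cdot\mid\Sigma b=t)$.

The probability of $b$ is proportional to $g(b)T(y)\prod_v\binom h{y_v}$. On the conditioning event, (2.3) applies to $b$. The probability is therefore proportional to $(1+o(1))\,T(y)\,w_D(b)$.

Let $\mathcal Y''\subseteq\mathcal Y'$ be the subset on which every $N_j(y)$ is within $n^{2/3}$ of its $w_D$-mean. Under $w_D$ the coordinates are independent. Hoeffding's inequality, applied to each $y_v$ and then to the truncated squares, gives the complement of $\mathcal Y'$ probability $n^{-\omega(1)}$. It also gives $\mathcal Y'\setminus\mathcal Y''$ probability $e^{-\Omega(n^{1/3})}$. Both bounds survive conditioning on $\Sigma b=t$.

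By Lemma 4.3, at fixed sum $T$ varies by a factor $1+o(1)$ on $\mathcal Y''$, and by a factor $e^{O(\log^4n)}$ on $\mathcal Y'$. Reweighting by $T$ thus changes the conditional distribution by $o(1)$. ∎

## 5 Limits of inference in the ED model

We first record what can be estimated, and then show that these rates are optimal. Let $|x|_{\mathbb Z}$ be the distance from $x$ to the nearest integer, and put
$$\hat q=E(F)\Big/\binom k2,\qquad\hat a=(n-1)\hat q.$$

**Proposition 5.1.** *The following hold uniformly on compact subsets of $\Theta$.*

1. *If $h\le n/2$, then $\hat q-q=O_P(1/n)$ and $|\hat a-\mu|_{\mathbb Z}=O_P(n^{-1/2}+h/n)$.*
2. *If $h\ll\sqrt n$, there is an estimator with $\hat\mu-\mu=O_P(n^{-1/2})$.*

*Proof.* We work under $Q_{n,\theta}$ and condition on a flat $D$. By exchangeability, we may take $H$ uniformly random and independent of $G$. For a symmetric array $(c_{ij})_{i\ne j}$ with row sums $r_i$,
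$$\mathbb E\Big(\sum_{\{i,j\}\subseteq H}c_{ij}\Big)^2\le\frac{h^2}{n^2}\sum_{i<j}c_{ij}^2+\frac{h^3}{n^3}\sum_ir_i^2+\frac{h^4}{n^4}\Big(\frac12\sum_ir_i\Big)^2.\tag{5.1}$$
Indeed, the exact coefficients are $p_2-2p_3+p_4$, $p_3-p_4$ and $p_4$, where $p_l$ is the probability that $l$ given nodes lie in $H$.

Let $a=\lambda(n-1)$ be the mean of $D$, so that $a=d+\mu+O_P(n^{-1/2})$. Let $B$ be the adjacency matrix with $\lambda$ subtracted off the diagonal. Its row sums form the vector $x=D-a\mathbf 1$, and $\|x\|^2=O(n)$. By (5.1),
$$E(F)-\lambda\tbinom k2=-\sum_{i\in H}x_i+\sum_{\{i,j\}\subseteq H}B_{ij}=O_P(h).$$
Hence
$$\hat a=d+\mu+O_P(n^{-1/2}+h/n).\tag{5.2}$$
Since $d$ is an integer and $d=qn+O_P(1)$, this proves the first claim.

Now let $h\ll\sqrt n$. For $v\in K$, the quantity $\deg_Fv-\lambda(k-1)$ is the $v$th entry of $x-B1_H$. These entries have mean $o_P(1)$. The entries indexed by $H$ have sum of squares $O_P(h^2)=o_P(n)$, by the variance bound for sampling without replacement. Furthermore,
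$$\|x-B1_H\|^2=\|x\|^2-2\sum_{i\in H}(Bx)_i+\sum_{i,j\in H}(B^2)_{ij}.$$

The first term is $n\mu(1+\mu)+o_P(n)$. Given $G$, the middle sum has mean $O(h)$ and variance at most $(h/n)\|Bx\|^2$. By Lemma 4.1(2) this variance is $O_P(hnL)$, so the sum is $o_P(n)$.

Each diagonal entry of $B^2$ is $n\nu+O(L)$. By Lemma 4.1(1), each off-diagonal entry has second moment $O(n)$. The off-diagonal row sums are $(Bx)_i-(B^2)_{ii}=O(n)$. So by (5.1) the off-diagonal terms contribute $O_P(h\sqrt n+h^2)=o_P(n)$. Altogether,
$$\operatorname{var}(\deg_F)-h\hat q(1-\hat q)=\mu(1+\mu)+o_P(1).$$
Solving this equation gives a consistent estimator $\tilde\mu$. Let $\hat\mu$ be the point of $\hat a+\mathbb Z$ nearest to $\tilde\mu$. With probability tending to one, $\hat\mu=\hat a-d$, and (5.2) applies. ∎

The direct approach does not share this robustness.

**Proposition 5.2.** *Fix $\theta\in\Theta$ and $h\ge0$, and fit the ED model on $k$ nodes to $F$. The MLE exists with probability tending to one, and its coordinates converge in probability to $\big(q,\ \mu+h(1-q)\big)$.*

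*Proof.* Work under $Q_{n,\theta}$. Let $W$ be the set of $v\in K$ that have $X_v=0$ and are adjacent to all of $H$. By Lemma 4.1(1), $|W|=\Omega(n)$ with high probability. These nodes have degree $d-h=\delta(F)$ in $F$.

Suppose that $\delta(F[U])>d-h$ for some nonempty $U$. Then $U$ is disjoint from $W$ and has size $\Omega(n)$. Each node of $U$ has at most $L+h$ neighbors in $W$. This contradicts Lemma 4.1(2), which gives $q|U||W|+O(n\beta)$ edges between the two sets. So $\operatorname{degen}(F)=d-h$ with high probability. By (5.2),
$$S:=2E(F)/k-\operatorname{degen}(F)\to\mu^*:=\mu+h(1-q)\quad\text{in probability}.$$

The point $(q,\mu^*)$ lies in $\Theta$ by Lemma 2.2. Near it, (2.1) and (3.3) give the log-likelihood at $(q',\rho')$, up to a term free of the parameter, as
$$-\tbinom k2I(\hat q,q')+\tfrac k2\log(q'(1-q'))+k\big[S\log\rho'+\log(1-\rho')\big]+O(1).$$
The first two terms exceed their value at $q'=\hat q$ by $O(1)$ at most. They fall by $\Omega(n^2)$ when $q'$ is a fixed distance from $q$. The bracket converges to a function with a strict maximum at $\rho^*=\mu^*/(1+\mu^*)$.

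Thus, with high probability, the likelihood at $(\hat q,\rho^*)$ exceeds its values on the boundary of any small fixed rectangle around $(q,\rho^*)$. The log-likelihood is strictly concave in the natural parameter, so its global maximizer lies inside. ∎

We now come to the main result.

**Theorem 5.3.** *Fix $q\in(0,1)$ and let $\sqrt n\ll h\ll n$. Let $\theta$ and $\theta'$ have coordinates $(q,\mu)$ and $(q,\mu')$. Uniformly for $\theta,\theta'$ in a compact subset of $\Theta$,*
$$d_{TV}\big(P^h_{n,\theta},P^h_{n,\theta'}\big)=2\Phi\left(\frac{n\,|\mu-\mu'|_{\mathbb Z}}{h\sqrt{8q(1-q)}}\right)-1+o(1).$$

*Remarks.* The right side is periodic in $\mu-\mu'$. For example, $\theta=(-\log4,\log4)$ and $\theta'=(-\log\frac94,\log\frac94)$ lie in $\Theta$ and have $q=\frac12$, $\mu=1$ and $\mu'=2$. By Theorem 3.2, about one half of the nodes have minimum degree under $\theta$, and about one third under $\theta'$. Yet once $n^{0.51}$ nodes are hidden, no test between them is asymptotically better than guessing.

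*Proof.* By Theorem 3.2 we may work under $Q_{n,\theta}$ and $Q_{n,\theta'}$. Put $\varepsilon=|\mu-\mu'|_{\mathbb Z}$. Since $d-qn$ is tight, it suffices to make the estimates below for each $d=qn+O(1)$. Given such a $d$, with probability $1-o(1)$ the sequence $D$ is flat and satisfies (4.1) for a suitable $R$. Because $\sqrt n\ll h$, it also satisfies
$$c(D)=c^*+o(h),\qquad c^*=m_0+\tfrac12(k-h)(d+\mu).\tag{5.3}$$

*The distance is at least as claimed.* By Proposition 4.2 and (5.3),
$$\frac{2(E(F)-m_0)}{k-h}=d+\mu+\frac{2\sigma}{k-h}\,\mathcal N_n,$$
where $\mathcal N_n$ is asymptotically standard normal and $2\sigma/(k-h)\to0$. Decide for whichever of $\mu,\mu'$ is closer to this statistic modulo $1$, breaking ties at random. Each error probability is $\Phi\big(-\varepsilon(k-h)/(4\sigma)\big)+o(1)$. Since $(k-h)/(4\sigma)\sim n/(h\sqrt{8\nu})$, the lower bound follows.

*The distance is at most as claimed.* This is trivial if $\varepsilon n/h\to\infty$. Passing to subsequences, we may assume $\varepsilon=O(h/n)$. Pair each $d$ with $d'=d+j$, where the integer $j$ is chosen so that $|(d+\mu)-(d'+\mu')|=\varepsilon$. Under this pairing, the two distributions in step 1 of the definition of $Q$ are within $o(1)$.

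In both models, $F$ is uniform given its degrees, since graphs with equal degrees have the same completions. It therefore suffices to compare the distributions of $\deg_F$ given $d$ and $d'$.

Let $\tilde f$ be $f$ conditioned on $x\le L$, and define a distribution on $\mathbb Z$ by
$$r(b)=\sum_x\tilde f(x)\,w_{d+x}(b).$$
By (4.5) and (5.3), we may replace $c(D)$ by $c^*$ in Proposition 4.4. The resulting approximation depends on $X$ only through $X_K$. The bound (4.5) holds whenever $\max_{v\in K}X_v\le L$, and $\sum_t\chi_{c^*}(t)=O(\sqrt{nh})$, so the approximation then has mass $O(1)$.

Since $h\to\infty$, the parity condition is absorbed by $X_H$, and the distribution of $X_K$ is within $o(1)$ of $\tilde f^{\otimes k}$. Averaging over $X$ gives
$$\sum_{b\in\mathbb Z^K}\big|\mathbb P(\deg_F=b\mid d)-r^{\otimes k}(b)\,\chi_{c^*}(\Sigma b)\big|\to0.\tag{5.4}$$
The same holds for $(\theta',d')$, with corresponding objects $r'$ and $c'^*$.

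We next compare $r$ with $r'$. Let $j_0=\lfloor qn\rfloor$, and for $b\in\mathbb Z$ put $\zeta=(j_0-b-qh)/\sqrt h$. We have
$$\frac{w_{i+1}(b)}{w_i(b)}=\frac{h-(i-b)}{i-b+1}\cdot\frac{i+1}{n-1-i}.$$
Suppose that $|\zeta|\le\log n$. At $i=j_0$, the logarithm $\ell(b)$ of this ratio is $O((1+|\zeta|)/\sqrt h)$. For $|i-j_0|\le2L$, the logarithm changes by $O(1/h)$ with each step in $i$. So for $|t|\le2L$,
$$\frac{w_{j_0+t}(b)}{w_{j_0}(b)}=1+t\,\ell(b)+O\Big(\frac{t^2(1+\zeta^2)}h\Big).$$
Averaging over $t=d+x-j_0$ gives
$$\frac{r(b)}{w_{j_0}(b)}=1+(d+\mu-j_0)\,\ell(b)+O\Big(\frac{1+\zeta^2}h\Big),$$
and likewise for $r'$.

Under $w_{j_0}$ the variable $\zeta$ has bounded fourth moment. Under $r$ and $r'$, the event $|\zeta|>\log n$ has probability $n^{-\omega(1)}$. Consequently
$$\sum_b\big(\sqrt{r(b)}-\sqrt{r'(b)}\big)^2=O\Big(\frac{\varepsilon^2}h+\frac1{h^2}\Big)=o(1/n).$$
Squared Hellinger distance is subadditive over products. Hence $\|r^{\otimes m}-r'^{\otimes m}\|_1\to0$ uniformly for $m\le n$.

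Split $K$ into two nearly equal halves, and replace $r$ by $r'$ in (5.4) on one half at a time. By (2.4), applied conditionally on $X$, the sum over the other half takes any given value with probability $O((nh)^{-1/2})$. Each replacement therefore costs at most
$$o(1)\cdot O\big((nh)^{-1/2}\big)\sum_t\chi_{c^*}(t)=o(1)$$
in $\ell^1$ norm.

Finally, by (4.5), replacing $c^*$ by $c'^*$ costs at most
$$\frac{1+o(1)}{2\sigma}\sum_{m\in\mathbb Z}\Big|\varphi\Big(\frac{m-c^*}\sigma\Big)-\varphi\Big(\frac{m-c'^*}\sigma\Big)\Big|=2\Phi\Big(\frac{|c^*-c'^*|}{2\sigma}\Big)-1+o(1)$$
in total variation. Since $|c^*-c'^*|=\varepsilon(k-h)/2$, the proof is complete. ∎

**Corollary 5.4.**

1. *Let $\sqrt n\ll h<n$, let $\theta\in\Theta$ have coordinates $(q,\mu)$, and fix an integer $j\ge1$. The parameter $\theta'$ with coordinates $(q,\mu+j)$ lies in $\Theta$, and $d_{TV}(P^h_{n,\theta},P^h_{n,\theta'})\to0$. Hence no estimator of $\theta_1$ or of $\theta_2$ is consistent on $\Theta$.*
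2. *Let $\mathcal I\subset\Theta$ consist of the parameters with a fixed $q$ and with $\mu\in[\mu_0,\mu_1]$, where $\mu_0<\mu_1$. There is $c>0$ such that, for all large $n$, all $0\le h<n$ and every estimator $\hat\mu$,*
$$\sup_{\theta\in\mathcal I}P^h_{n,\theta}\Big(|\hat\mu-\mu|_{\mathbb Z}\ge c\big(n^{-1/2}+h/n\big)\Big)\ge\frac14.$$

*Proof.* Hiding more nodes cannot increase total variation distance. The first claim thus follows from Lemma 2.2 and Theorem 5.3.

If the second claim fails, it fails along a sequence with $n\to\infty$ and $c\to0$. Take $\mu=\mu_0$ and $\mu'=\mu_0+2c(n^{-1/2}+h/n)$. The estimator's success events at these two parameters are disjoint, so the subnetwork distributions are at distance more than $\frac12$. Passing to a subsequence, there are two cases.

If $h=O(\sqrt n)$, then $\mu'-\mu=o(n^{-1/2})$. The two distributions of $(d,X)$ are then within $o(1)$, and Theorem 3.2 gives a contradiction.

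If $h\gg\sqrt n$, put $h'=\lceil h\max(c,\sqrt n/h)^{1/2}\rceil$. Then $h'\le h$, $\sqrt n\ll h'\ll n$ and $n(\mu'-\mu)/h'\to0$. Theorem 5.3 with $h'$ hidden nodes gives a contradiction. ∎

These results have a simple interpretation. The average degree exceeds the degeneracy by about $\mu$. The edge count of a large subnetwork locates the average degree precisely, and since the degeneracy is an integer, it reveals the fractional part of $\mu$. The integer part has to be read from the variance of the degrees. Hiding $h$ nodes adds noise of variance about $h\nu$ to every degree, so this variance is measured with error of order $h/\sqrt n$. Once that error is large, nothing else in the subnetwork can replace it.

## 6 Discussion

The geometric results of [5] describe when the MLE of the ED model exists. On $\Theta$, we have shown how far they can be strengthened to guarantees of accuracy. With complete data the MLE is consistent, but no method estimates $\theta_2$ faster than $n^{-1/2}$, although $\theta_1+\theta_2$ is estimable at rate $1/n$. The failure of consistency under sampling can be repaired, with no loss in rate, when $h\ll\sqrt n$. When $h\gg\sqrt n$, no procedure repairs it, including maximization of the correct marginal likelihood. This holds even when the observed fraction of the network tends to one.

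The effect is invisible to graph limits. By Theorem 3.2 and Lemma 4.1(2), the limiting graphon throughout $\Theta$ is the constant $q$, whatever the value of $\mu$.

Two questions remain. We have not determined how well the integer part of $\mu$ can be recovered in the window $h\asymp\sqrt n$. We also make no claim for parameters outside $\Theta$, in particular for $\theta_2<0$, where the reduction from degeneracy to minimum degree is not available.

## References

[1] P. Balister, E. Powierski, A. Scott and J. Tan, *A local limit theorem for the edge counts of random induced subgraphs of a random graph*, arXiv:2503.23164.

[2] S. Chatterjee and P. Diaconis, *Estimating and understanding exponential random graph models*, Ann. Statist. 41 (2013).

[3] M. S. Handcock and K. J. Gile, *Modeling social networks from sampled data*, Ann. Appl. Stat. 4 (2010).

[4] V. Karwa, S. Petrović and D. Bajić, *DERGMs: degeneracy-restricted exponential family random graph models*, Network Science 10 (2022).

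[5] N. Kim, D. Wilburne, S. Petrović and A. Rinaldo, *On the geometry and extremal properties of the edge-degeneracy model*, arXiv:1602.00180.

[6] M. Krivelevich, B. Sudakov and N. Wormald, *Regular induced subgraphs of a random graph*, Random Structures Algorithms 38 (2011).

[7] A. Liebenau and N. Wormald, *Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph*, J. Eur. Math. Soc. 26 (2024).

[8] B. D. McKay, I. M. Wanless and N. C. Wormald, *Asymptotic enumeration of graphs with a given upper bound on the maximum degree*, Combin. Probab. Comput. 11 (2002).

[9] B. D. McKay and N. C. Wormald, *Asymptotic enumeration by degree sequence of graphs of high degree*, European J. Combin. 11 (1990).

[10] S. Mukherjee and Y. Xu, *Statistics of the two-star ERGM*, arXiv:1310.4526.

[11] J. Pitman, *Probabilistic bounds on the coefficients of polynomials with only real zeros*, J. Combin. Theory Ser. A 77 (1997).

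[12] J. Rauh, *Cores, shell indices and the degeneracy of a graph limit*, arXiv:1805.03736.

[13] O. Riordan and A. Selby, *The maximum degree of a random graph*, Combin. Probab. Comput. 9 (2000).

[14] A. Röllin, *Translated Poisson approximation using exchangeable pair couplings*, Ann. Appl. Probab. 17 (2007).

[15] M. Schweinberger, P. N. Krivitsky, C. T. Butts and J. Stewart, *Exponential-family models of random graphs: inference in finite-, super-, and infinite-population scenarios*, Statist. Sci. 35 (2020).

[16] C. R. Shalizi and A. Rinaldo, *Consistency under sampling of exponential random graph models*, Ann. Statist. 41 (2013).
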